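\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{titlesec}
\renewcommand\thesection{\Roman{section}}
\titleformat{\section}[block]{\large\scshape\centering}{\thesection.}{1em}{}

\newtheorem{Theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{rk}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{\bfseries A short proof of the coherence bound for partial circulant Legendre matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In compressed sensing (CS), a deterministic measurement matrix is usually certified by bounding its coherence. Arian and Y\i lmaz showed that the $\lceil p^{3/4}\rceil\times p$ partial circulant matrix built from the Legendre symbol has coherence at most $3p^{-1/4}\log p$ for all large primes $p$. Their proof quotes a character sum estimate which rests on the Riemann hypothesis for curves. We prove the same bound from first principles, and for every odd prime. The quoted estimate is replaced by one linear dependence among explicit Laurent polynomials, one identity obtained by counting quadratic equations, and Fourier inversion. No curves, $L$-functions, derivatives or multiplicities of zeros are used.

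Index Terms--compressed sensing, coherence, circulant matrices, Legendre symbol, Kloosterman sums, polynomial method.
\end{abstract}

\section{Introduction}

In this paper, we give a short, self-contained proof of the coherence bound for the binary circulant CS matrices introduced by Arian and Y\i lmaz \cite{AY} in 2019. Their proof applies an estimate for incomplete character sums, quoted from \cite[Theorem 9.2]{wright}. Correlation bounds of the same order for the Legendre sequence had been obtained by Mauduit and S\'ark\"ozy \cite{MS} in 1997. In both works, the difficulty lies in a bound for complete exponential sums, and for the matrices of \cite{AY} these are \textit{Kloosterman sums}. The elementary bound $\mathcal{O}(p^{3/4})$, found by Kloosterman \cite{kloosterman} in 1926, is too weak when there are only $p^{3/4}$ rows. The bound $2\sqrt p$, which suffices, was deduced by Weil \cite{weil} in 1948 from the Riemann hypothesis for curves.

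An elementary proof of Weil's bound was given by Stepanov \cite{stepanov} in 1971. In its textbook form (see \cite[Chapters I and II]{schmidt} and \cite[Chapter 11]{IK}), the method has two parts. First, an $L$-function is used to write the sums over all extension fields as power sums of its reciprocal roots. Then, the points on a curve are counted with an auxiliary polynomial, which is forced to vanish to high order by means of Hasse derivatives, and which needs a separate argument to be shown nonzero. In 1973, Bombieri \cite{bombieri} replaced the derivatives by the Frobenius map and the Riemann--Roch theorem. Several treatments of Weil-type bounds appeared in 2026. That of Kopparty \cite{kopparty} works with higher derivatives, and that of Wu and Zhu \cite[Section 18.23]{WZ} passes through the $L$-function. Zhang \cite{zhang} explains a proof of Deligne's general theorem, suggested by Alp\"oge, whose analytic core is elementary but which still requires $\ell$-adic cohomology.

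Compared to these routes, the proof below needs only the basic facts about finite fields and their trace maps. The point count becomes a single linear dependence (Proposition \ref{count}). The auxiliary polynomial only has to vanish, to any order, and it is nonzero because its terms have distinct degrees. The $L$-function and the analysis of its roots are replaced by iterating the map $\kappa\mapsto\kappa^2-2$.

We have not seen this form of the argument in the literature, but the ideas behind it are classical. Auxiliary polynomials are due to Stepanov. Counting elements with a prescribed trace, by cutting the trace into two halves and bounding every fibre from above, appears in Schmidt's book \cite{schmidt}. Exchanging $x$ and $x^r$ over $\F_{r^2}$ is Bombieri's device, and Proposition \ref{count} is an explicit version of his argument without multiplicities. Proposition \ref{double} is the quadratic case of a known recurrence, see Carlitz \cite{carlitz}, and removing a constant by passing to large fields is an instance of the tensor power trick. The completion step is that of P\'olya and Vinogradov, and the passage from coherence to $\ell_1$ recovery follows \cite{DE,GN}. Everything we use is proved below.

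\section{Partial circulant Legendre matrices}

Throughout, $p$ is an odd prime, $\chi$ is the Legendre symbol modulo $p$ (with $\chi(0)=0$), and $\log$ is the natural logarithm. We identify $\{1,\dots,p\}$ with $\F_p$.

\begin{defi}\label{matrix}
For $1\le m\le p$, let $\Phi$ be the $m\times p$ matrix with entries
$$\Phi_{i,j}=\frac{1}{\sqrt m}\begin{cases}\chi(j-i)&\mbox{if } i\ne j,\\ 1&\mbox{if } i=j.\end{cases}$$
\end{defi}

The matrix of \cite{AY} is the case $m=\lceil p^{3/4}\rceil$. The columns $\Phi_1,\dots,\Phi_p$ are unit vectors, and the \textit{coherence} is $\mu=\max_{a\ne b}|\langle\Phi_a,\Phi_b\rangle|$. The \textit{restricted isometry constant} $\delta_k$ is the least $\delta$ such that $\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $k$-sparse $x$. We say that $x$ is \textit{recovered by $\ell_1$ minimization} if it is the unique vector of least $\ell_1$ norm among all $x'$ with $\Phi x'=\Phi x$.

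Inner products of columns will lead us to Kloosterman sums, so we describe these next.

\section{Kloosterman sums}

For $c\in\F_p$, let $\psi(c)=\exp(2\pi\sqrt{-1}\,c/p)$. If $q$ is a power of $p$, then the trace
$$\Tr_q(z)=z+z^p+z^{p^2}+\dots+z^{q/p}$$
is a nonzero linear map $\F_q\to\F_p$, so $\psi_q=\psi\circ\Tr_q$ is a nontrivial additive character of $\F_q$. The formula for the trace also shows that $\psi_{q^2}(z)=\psi_q(z+z^q)$ for $z\in\F_{q^2}$.

\begin{defi}
Fix $\alpha,\beta\in\F_p^*$, and let $f(X)=\alpha X+\beta X^{-1}$. The Kloosterman sum over $\F_q$ is
$$K_q=\sum_{x\in\F_q^*}\psi_q\big(f(x)\big).$$
\end{defi}

\begin{prop}\label{double}
For every power $q$ of $p$, we have $K_q^2+K_{q^2}=2q$.
\end{prop}

\begin{proof}
Both $K_q^2$ and $K_{q^2}$ are sums of $\psi_q(f(x)+f(y))$ over a list of pairs $(x,y)$. The first list consists of all pairs in $\F_q^*\times\F_q^*$, and the second of the pairs $(x,x^q)$ with $x\in\F_{q^2}^*$. In both cases, $u=x+y$ lies in $\F_q$, $v=xy$ lies in $\F_q^*$, and $f(x)+f(y)=u(\alpha+\beta/v)$.

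Each $(u,v)\in\F_q\times\F_q^*$ arises exactly twice: twice from the first list if $T^2-uT+v$ has two distinct roots in $\F_q$, twice from the second if it is irreducible, and once from each if it has a double root. Hence
$$K_q^2+K_{q^2}=2\sum_{v\in\F_q^*}\sum_{u\in\F_q}\psi_q\big(u(\alpha+\beta/v)\big)=2q,$$
since the inner sum vanishes unless $v=-\beta/\alpha$.
\end{proof}

Because of this identity, any excess of $|K_q|/\sqrt q$ over $2$ grows when $q$ is squared. A crude bound over large fields is therefore all that we will need.

\section{A short, elementary proof}

The following statement contains Theorem 1 of \cite{AY}.

\begin{Theor}\label{main}
For every odd prime $p$ and every $1\le m\le p$, the matrix $\Phi$ satisfies
$$\mu\le\frac{3\sqrt p\,\log p}{m}\qquad\mbox{and}\qquad\delta_k\le k\mu .$$
In particular, if $m=\lceil p^{3/4}\rceil$, then
$$\mu\le\frac{3\log p}{p^{1/4}},\qquad \delta_k\le 3k\,\frac{\log p}{p^{1/4}},$$
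and every $k$-sparse vector with $k<p^{1/4}/(6\log p)$ is recovered by $\ell_1$ minimization.
\end{Theor}

\begin{rk}
In \cite{AY}, the bound is stated for $p\ge p_0$ with $p_0$ unspecified, and the inner products are computed as if the entries $\Phi_{i,i}$ were zero. Here no threshold is needed, and these entries are taken into account.
\end{rk}

We will deduce Theorem \ref{main} from Weil's bound for $K_p$, which we prove first. The following count is the main step.

\begin{prop}\label{count}
Let $r\ge p^2$ be a power of $p$, and let $c\in\F_p$. Then the set
$$Z_c=\{x\in\F_{r^2}^*:\ \Tr_{r^2}(f(x))=c\}$$
has at most $r^2/p+2r$ elements.
\end{prop}

\begin{proof}
Put $s=r/p$ and
$$g=f+f^p+f^{p^2}+\dots+f^{s}\in\F_p[X,X^{-1}].$$
The exponents occurring in $g$ lie in $[-s,s]$, and its degree (i.e., its largest exponent) is exactly $s$. For $x\in\F_{r^2}^*$ we have $\Tr_{r^2}(f(x))=g(x)+g(x)^r$. Thus every $x\in Z_c$ satisfies
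\begin{equation}\label{swap}
x^{r^2}=x\qquad\mbox{and}\qquad g(x)^r=c-g(x).
\end{equation}
For coefficients $\lambda_{ijl}\in\F_p$, indexed by $0\le i<s$, $0\le j\le s$ and $0\le l<p$, consider
$$P=\sum_{i,j,l}\lambda_{ijl}\,X^{i+rj}g^l,\qquad Q=\sum_{i,j,l}\lambda_{ijl}\,X^{ri+j}(c-g)^l .$$
Raising to the power $r$ is additive and fixes $\F_p$, so \eqref{swap} gives $P(x)^r=Q(x)$ for all $x\in Z_c$.

The exponents in $Q$ lie between $-(p-1)s=s-r$ and $r(s-1)+s+(p-1)s=rs$. Hence $Q=0$ is a system of $rs+r-s+1$ homogeneous linear equations in $s(s+1)p=rs+r$ unknowns. Since $s>1$, it has a nonzero solution $(\lambda_{ijl})$, and the corresponding $P$ vanishes on $Z_c$.

The term $X^{i+rj}g^l$ has degree $i+sl+spj$. These degrees are distinct, because $0\le i<s$ and $0\le l<p$, and so $P\ne0$. All exponents in $P$ lie between $s-r$ and $rs+r-1$. Therefore $X^rP$ is a nonzero polynomial of degree less than $rs+2r$ which vanishes on $Z_c$, and the claim follows.
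\end{proof}

\begin{Theor}[Weil's bound]\label{weilbound}
For all $\alpha,\beta\in\F_p^*$, we have $|K_p|\le2\sqrt p$.
\end{Theor}

\begin{proof}
Let $r$ be as in Proposition \ref{count}, and let $M=r^2/p+2r$. Since $\sum_c\psi(c)=0$ and $|Z_c|\le M$,
$$|K_{r^2}|=\Big|\sum_{c\in\F_p}\big(M-|Z_c|\big)\psi(c)\Big|\le\sum_{c\in\F_p}\big(M-|Z_c|\big)=pM-(r^2-1)=2pr+1 .$$
So the numbers $\kappa_q=|K_q|/\sqrt q$ stay bounded as $q$ runs through $p,p^2,p^4,p^8,\dots$. On the other hand, Proposition \ref{double} gives $\kappa_{q^2}\ge\kappa_q^2-2$, and hence
$$\kappa_{q^2}-2\ \ge\ \kappa_q^2-4\ \ge\ 4(\kappa_q-2).$$
If $\kappa_p>2$, this makes the sequence unbounded. Therefore $\kappa_p\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $a\ne b$ in $\F_p$, and put $w(i)=\chi\big((a-i)(b-i)\big)$, $h=(a+b)/2$ and $d=(a-b)/4\ne0$. The equation
$$h+d(x+x^{-1})=i,\qquad x\in\F_p^*,$$
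is equivalent to $dx^2+(h-i)x+d=0$, whose discriminant is $(h-i)^2-4d^2=(a-i)(b-i)$. So it has exactly $1+w(i)$ solutions, and
$$\widehat w(t):=\sum_{i\in\F_p}w(i)\psi(ti)=\psi(th)\sum_{x\in\F_p^*}\psi\big(td(x+x^{-1})\big)-\sum_{i\in\F_p}\psi(ti).$$
Thus $\widehat w(0)=-1$, and Theorem \ref{weilbound} with $\alpha=\beta=td$ gives $|\widehat w(t)|\le2\sqrt p$ for $t\ne0$.

For integers $t$ with $0<|t|<p/2$, summing a geometric series gives $|\sum_{i=1}^m\psi(-ti)|\le1/|\sin(\pi t/p)|\le p/(2|t|)$. By Fourier inversion,
$$\Big|\sum_{i=1}^m w(i)\Big|=\frac1p\,\Big|\sum_{|t|<p/2}\widehat w(t)\sum_{i=1}^m\psi(-ti)\Big|\le\frac mp+2\sqrt p\sum_{t=1}^{(p-1)/2}\frac1t\le1+2\sqrt p\,\log p,$$
where the last step uses $1/t\le\int_{t-1/2}^{t+1/2}du/u$, which holds by convexity. Now $m\,\Phi_{i,a}\Phi_{i,b}=w(i)$ unless $i\in\{a,b\}$, in which case the two sides differ by $1$. Hence
$$m\mu\le3+2\sqrt p\,\log p\le3\sqrt p\,\log p\qquad\mbox{for }p\ge5,$$
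as $\sqrt5\log5>3$. For $p=3$, we simply have $m\mu\le3<3\sqrt3\log3$. This proves the coherence bound.

It remains to derive the two standard consequences. If $x$ is $k$-sparse, then
$$\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\mu\sum_{a\ne b}|x_a||x_b|\le\mu\|x\|_1^2\le k\mu\|x\|_2^2,$$
so $\delta_k\le k\mu$. Next, let $S$ be the support of $x$, and let $z\ne0$ satisfy $\Phi z=0$. From $\langle\Phi_a,\Phi z\rangle=0$ we get $|z_a|\le\mu\|z\|_1$ for every $a$, and so
$$\|x+z\|_1\ge\|x\|_1+\|z\|_1-2\sum_{a\in S}|z_a|\ge\|x\|_1+(1-2k\mu)\|z\|_1 .$$
Thus $x$ is recovered whenever $2k\mu<1$. For $m=\lceil p^{3/4}\rceil$, this holds if $k<p^{1/4}/(6\log p)$.
\end{proof}

\section{A consequence for $\Sigma\Delta$ quantization}

The application to quantization in \cite[Section V]{AY} depends on a condition called \textit{Property (P1)} of order $(k,\ell)$. A matrix with entries $\pm1$ has this property if its first $\ell$ rows, divided by $\sqrt\ell$, form a matrix with $\delta_{2k}<1/9$. Since Theorem \ref{main} allows any number of rows, it covers this condition as well.

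\begin{cor}
The matrix $\sqrt m\,\Phi$ has Property (P1) of order $(k,\ell)$ whenever $54k\sqrt p\,\log p<\ell\le m$.
\end{cor}

\begin{proof}
Theorem \ref{main}, with $\ell$ in place of $m$, gives $\delta_{2k}\le6k\sqrt p\,(\log p)/\ell<1/9$.
\end{proof}

For the choice $\ell=\lceil p^{5/8}\rceil$ made in \cite{AY}, this allows every $k<p^{1/8}/(54\log p)$, which is the order of sparsity considered there.

\begin{thebibliography}{99}

\bibitem{AY} A. Arian and \"O. Y\i lmaz. Deterministic partial binary circulant compressed sensing matrices. arXiv:1911.07497, 2019.

\bibitem{bombieri} E. Bombieri. Counting points on curves over finite fields (d'apr\`es S. A. Stepanov). \textit{S\'eminaire Bourbaki}, Exp. 430, 1973.

\bibitem{carlitz} L. Carlitz. Kloosterman sums and finite field extensions. \textit{Acta Arith.}, 16:179--193, 1969.

\bibitem{DE} D. L. Donoho and M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. \textit{Proc. Natl. Acad. Sci. USA}, 100(5):2197--2202, 2003.

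\bibitem{GN} R. Gribonval and M. Nielsen. Sparse representations in unions of bases. \textit{IEEE Trans. Inform. Theory}, 49(12):3320--3325, 2003.

\bibitem{IK} H. Iwaniec and E. Kowalski. \textit{Analytic Number Theory}. American Mathematical Society, 2004.

\bibitem{kloosterman} H. D. Kloosterman. On the representation of numbers in the form $ax^2+by^2+cz^2+dt^2$. \textit{Acta Math.}, 49:407--464, 1926.

\bibitem{kopparty} S. Kopparty. Recovering polynomials over finite fields from noisy character values. arXiv:2601.07137, 2026.

\bibitem{MS} C. Mauduit and A. S\'ark\"ozy. On finite pseudorandom binary sequences I: Measure of pseudorandomness, the Legendre symbol. \textit{Acta Arith.}, 82(4):365--377, 1997.

\bibitem{schmidt} W. M. Schmidt. \textit{Equations over Finite Fields: An Elementary Approach}. Lecture Notes in Mathematics 536, Springer, 1976.

\bibitem{stepanov} S. A. Stepanov. An estimation of Kloosterman sums. \textit{Math. USSR-Izv.}, 5(2):319--336, 1971.

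\bibitem{weil} A. Weil. On some exponential sums. \textit{Proc. Natl. Acad. Sci. USA}, 34:204--207, 1948.

\bibitem{wright} S. Wright. \textit{Quadratic Residues and Non-Residues}. Springer, 2016.

\bibitem{WZ} H. Wu and L. Zhu. Finite fields: root sets, Frobenius, and algebraic structure. arXiv:2610.36727, 2026.

\bibitem{zhang} D. Zhang. Notes on an elementary proof of Weil II from Hexagon. arXiv:2611.30749, 2026.

\end{thebibliography}

\end{document}
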